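# Block Lengths for Optimal Linear Relaying in Orthogonal Cooperation with White Gaussian Codebooks

Claude

*Autonomous unpublished manuscript*

***Abstract*—In orthogonal amplify-and-forward (AF) cooperation, a relay repeats what it hears one symbol at a time. We allow each relay to forward any linear function of a received block, and we ask how long the blocks must be when powers and channel resources are jointly optimized. We answer this question for single-antenna users with known static channels, two-hop relaying, and source signals that are white Gaussian within each block. With at most three users, symbol-by-symbol AF with time sharing achieves the whole rate region. With four users, blocks of two symbols are sufficient and can be necessary. With five users, each point of the region is achieved with a finite block length, but the boundary of a single network can require every length. With six or more users, there are networks with boundary points that no finite block length achieves. The necessity results remain valid under arbitrary source precoding. In the white Gaussian model we also show that, for any number of users, symbol-by-symbol AF achieves nine tenths of every achievable rate vector.**

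***Index Terms*—Amplify-and-forward relaying, cooperative multiple access, achievable rate region, linear relaying, tight fusion frames.**

## I. INTRODUCTION

Users that share a destination can improve their rates by relaying for one another [1]. A particularly simple way to do so is to place all transmissions on orthogonal subchannels and to let each relay amplify and forward (AF) its received signal [2]. The design problem is then to divide the power and the channel resource among the transmissions. For two users, Mesbah and Davidson [3] found the optimal powers in closed form and, under a condition on the direct links, reduced the choice of the time fractions to a quasi-convex search. They also observed that part of their frame is idle at optimality, and they enlarged the rate region by redesigning the frame.

One feature is common to both frames in [3]: a relay's block is exactly as long as the block that it has heard. Linear processing does not require this. A relay could send a few linear combinations of its observations and release the remaining channel uses to other nodes. In this paper we ask when that freedom enlarges the rate region, and how many symbols must then be processed together.

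For a single relay, the work of El Gamal, Mohseni and Zahedi [4] shows that linear relaying over orthogonal components reduces to time sharing among scalar gains. A related result for unitary processing appears in [5]. Studies of orthogonal AF allocation in larger networks, such as [6]–[9], take symbol-by-symbol forwarding as given.¹ To our knowledge, it has not been determined whether that assumption entails a loss.

We will show that the answer depends sharply on the number of users. Let $\mathcal R_L$ be the region achieved with blocks of at most $L$ source symbols, and let $\mathcal R$ be the closed region achieved with no limit on the length. We assume that the source signal is white Gaussian within each block, with a freely chosen power, and that relays listen only to the source (see Section II). Our main results are collected in Table I.

**TABLE I. Block Lengths Required With $N$ Users**

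| $N$ | In every network (Section III) | In the networks of Section IV-B |
|---|---|---|
| $\le 3$ | $\mathcal R=\mathcal R_1$ | |
| $4$ | $\mathcal R=\mathcal R_2$ | $\mathcal R_1\ne\mathcal R_2$ |
| $5$ | $\mathcal R=\bigcup_L\mathcal R_L$ | $\mathcal R_L\ne\mathcal R_{L+1}$ for every $L$ |
| $\ge 6$ | | $\bigcup_L\mathcal R_L\ne\mathcal R$ |

The networks in the last column have equal gains on all links, one user with little power, and partners with ample power. For them we identify boundary points exactly, and we show that source precoding cannot shorten the blocks that these points require. We also reduce the maximum rate of a user with identical partners to a scalar allocation problem (see Section IV-A). The gain from long blocks is limited, however: we prove that $\frac9{10}\mathcal R\subseteq\mathcal R_1$ in every network, and we give an example in which the gain exceeds 1.9% (see Section V).

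The proofs connect the allocation problem to weighted sums of projections that equal a multiple of the identity, known as tight fusion frames. The algebra of these objects is not new. They are optimal for linear estimation from low-dimensional measurements [12], and the minimizers of the fusion frame potential split into tight pieces [13], [14]. Our Proposition 1 adapts the latter argument to relays whose gains are also free. Kruglyak, Rabanovich and Samoilenko [15] determined which scalars are sums of $K$ projections. The changes at four and at five projections reflect the finite, tame and wild types of star-shaped quivers; see [16]. Sums of four and five projections have also been used to force unbounded dimension [17] and non-attainment [18] for quantum correlations, and the last two rows of Table I are analogous to those results. Our contributions are the reduction of the cooperative rate region to these objects, the attainment result for five users, the converse that forces each block length, and the universal bound on the gain.

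¹Linear relay processing is also used to obtain diversity in distributed space-time codes [10]. Bandwidth mismatch in parallel relay networks has been treated by nonlinear analog mappings in [11].

## II. SYSTEM MODEL AND DIRECT FORMULATION

We consider $N$ single-antenna users with independent messages for a single-antenna destination (Node 0). The channels are static and known, the noises are independent white circular Gaussian, and only one node transmits at a time. As in [3], $\gamma_{ik}$ is the power gain from Node $i$ to Node $k$ divided by the noise variance, and $\bar P_i$ is the average power available to Node $i$. We assume that $\gamma_{i0}>0$, and we measure each node's power at the destination by setting

$$E_i=\gamma_{i0}\bar P_i,\qquad a_{ik}=\gamma_{ik}/\gamma_{i0}.$$

A user $k\ne i$ with $a_{ik}>0$ is a *helper* of user $i$. Logarithms are natural.

Transmission is organized in *rounds*. In a round of length $n$ for user $i$, that user sends $\mathbf x\sim\mathcal{CN}(0,qI_n)$. Writing $a_k=a_{ik}$, the destination receives $\mathbf x+\mathbf z_0$ and helper $k$ receives $\mathbf y_k=\sqrt{a_k}\,\mathbf x+\mathbf z_k$. Helper $k$ then takes $m_k\ge0$ channel uses, in which the destination receives

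$$D_k\mathbf y_k+\mathbf z_{0k},\qquad D_k\in\mathbb C^{m_k\times n}.$$

All noise vectors have identity covariance. Define

$$b(g)=\frac g{1+g},\qquad G_k=D_k^HD_k,\qquad M=I+\sum_ka_k\,b(G_k).$$

Since $D_k^H(I+D_kD_k^H)^{-1}D_k=b(G_k)$, the mutual information, the duration and the energies of the round are

$$C=\log\det(I+qM),\qquad T=n+\sum_km_k,\tag{1a}$$

$$e_i=nq,\qquad e_k=(1+a_kq)\operatorname{tr}G_k .\tag{1b}$$

Any $G_k\succeq0$ can be realized by a matrix $D_k$ with $\operatorname{rank}G_k$ rows, so we take $m_k=\operatorname{rank}G_k$.

A *frame* is a finite list of rounds, in which round $j$ is repeated $f_j\ge0$ times per channel use. By coding across the repetitions, the frame supports any nonnegative rate vector that satisfies

$$R_i\le\sum_{j\text{ for user }i}f_jC_j,\qquad \sum_jf_jT_j\le1,\qquad \sum_jf_je_{k,j}\le E_k\tag{2}$$

for all $i$ and $k$. We let $\mathcal R_L$ be the closure of the set of vectors supported by frames whose rounds have length at most $L$. We let $\mathcal R$ be the closure of $\bigcup_L\mathcal R_L$. Thus $L$ limits the size of the relaying matrices, and not the length of the channel code.

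A round of length one without relaying is direct transmission. With one helper, transmitting at power $y=g(1+aq)$, it yields the usual AF expression $C=\log\bigl(1+q+\frac{aqy}{1+aq+y}\bigr)$. Hence $\mathcal R_1$ contains the regions of both schemes in [3]. It also allows for relay selection, bursty transmission, and time sharing with power control.

In our converse we will admit *precoded* rounds, in which $\mathbf x$ has an arbitrary correlation matrix $Q\succeq0$. A Gaussian input is optimal for a given $Q$, so for these rounds

$$C=\log\det(I+QM),\qquad e_i=\operatorname{tr}Q,\qquad e_k=\operatorname{tr}G_k(I+a_kQ).\tag{3}$$

The corresponding closed regions are denoted by $\mathcal R_L^+\supseteq\mathcal R_L$. Rounds are not precoded unless we say so.

## III. OPTIMAL RELAYING MATRICES

The rank of $G_k$ enters the time constraint in (2), so the choice of the relaying matrices is not a convex problem. We first use stationarity to find the structure of optimal matrices, and we then bound the lengths of the rounds that have this structure.

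### A. Structure of the optimal solution

We call a round *tight* if $G_k=g_k\Pi_k$ for scalars $g_k\ge0$ and orthogonal projections $\Pi_k$, and

$$\sum_k\beta_k\Pi_k=cI,\qquad \beta_k=a_kb(g_k),\tag{4}$$

for some $c\ge0$. Helper $k$ is *active* if $G_k\ne0$, and we set $\Pi_k=0$ otherwise. A tight round has

$$C=n\log\bigl(1+q(1+c)\bigr),\qquad c=\frac1n\sum_k\beta_km_k,\tag{5}$$

and $\beta_k\le c$ for every active helper. The round is *irreducible* if the $\Pi_k$ have no common invariant subspace other than $\{0\}$ and $\mathbb C^n$.

*Proposition 1:* Any round of length $n$ can be replaced by irreducible tight rounds whose lengths sum to $n$. The replacement does not decrease the total mutual information, and it does not increase the total duration or the energy of any node.

*Proof:* The case $q=0$ is trivial, so let $q>0$. Keep $n$ and $q$ fixed, and maximize $C$ over all $G_k\succeq0$ whose ranks and traces do not exceed the original ones. This set is compact, so a maximizer exists. At the maximizer let $W=q(I+qM)^{-1}$.

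For any skew-Hermitian $H$, the matrix $e^{\epsilon H}G_ke^{-\epsilon H}$ is feasible. Differentiating $C$ at $\epsilon=0$ gives

$$a_k\operatorname{tr}\bigl(H\,(b(G_k)W-Wb(G_k))\bigr)=0 .$$

The commutator in this expression is itself skew-Hermitian, and hence it vanishes. Therefore $G_k$ commutes with $M$.

Now take a common orthonormal eigenbasis of $G_k$ and $M$. If a basis vector has eigenvalues $g>0$ and $s$, respectively, then

$$\frac{\partial C}{\partial g}=\frac{a_kq}{(1+qs)(1+g)^2}.\tag{6}$$

A small transfer between two positive eigenvalues of $G_k$ is feasible in either direction, so (6) takes the same value at all of them. Consequently $G_k$ has at most one distinct positive eigenvalue on each eigenspace of $M$. The restrictions of the $G_k$ to such an eigenspace therefore satisfy (4).

Finally, split each eigenspace into mutually orthogonal minimal common invariant subspaces of the $G_k$. Each subspace defines an irreducible tight round with source power $q$, and all the quantities in (1) are additive over this decomposition. ■

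### B. Lengths of irreducible rounds

The following inequality is the standard Tits form bound from the theory of quiver representations; cf. [16]. We include a direct proof.

*Lemma 1:* An irreducible tight round satisfies

$$n^2-1\le\sum_km_k(n-m_k).\tag{7}$$

*Proof:* Let $\Pi_k^\perp=I-\Pi_k$, and consider the linear map $X\mapsto(\Pi_k^\perp X\Pi_k)_k$ on $\mathbb C^{n\times n}$. Its rank is at most the right side of (7). For every $X$, (4) gives

$$0=c\operatorname{tr}(XX^H-X^HX)=\sum_k\beta_k\bigl(\|\Pi_kX\Pi_k^\perp\|_F^2-\|\Pi_k^\perp X\Pi_k\|_F^2\bigr).$$

If $X$ is in the kernel, it follows that $\Pi_kX\Pi_k^\perp=0$ as well, so $X$ commutes with every $\Pi_k$. Each eigenspace of $X$ is then a common invariant subspace, and irreducibility makes $X$ a scalar. The kernel thus has dimension one, which proves (7). ■

We will also need some rounds of length two. Consider the rank-one projections

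$$\Pi(\phi)=\frac12\begin{pmatrix}1+\cos\phi&\sin\phi\\ \sin\phi&1-\cos\phi\end{pmatrix}.\tag{8}$$

The choice $\Pi_k=\Pi(\phi_k)$ satisfies (4), with $c=\frac12\sum_k\beta_k$, exactly when the plane vectors $\beta_k(\cos\phi_k,\sin\phi_k)$ sum to zero. Suitable angles exist if and only if the $\beta_k$ are the sides of a possibly degenerate polygon, that is,

$$\max_k\beta_k\le\tfrac12\sum_k\beta_k .\tag{9}$$

We call the result a *polygon round*. In such a round the source sends two symbols, and each active helper sends one.

### C. Networks with at most five users

*Proposition 2:* Suppose that every user has at most $K$ helpers, as is the case when $N\le K+1$. The gains and power constraints are otherwise arbitrary.

(a) If $K\le2$, then $\mathcal R=\mathcal R_1$.

(b) If $K=3$, then $\mathcal R=\mathcal R_2$. Rounds of length one and polygon rounds with three active helpers suffice.

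(c) If $K=4$, then every point of $\mathcal R$ belongs to $\mathcal R_L$ for some finite $L$.

*Proof:* By Proposition 1 we need only consider irreducible tight rounds. Each term on the right of (7) is at most $n^2/4$. For $K\le2$ this forces $n=1$. For $K=3$ it forces $n\le2$, and $n=2$ requires three helpers with $m_k=1$. In that case (5) and $\beta_k\le c$ give (9), so a polygon round has the same performance. This proves (a) and (b).

For $K=4$, inequality (7) can be written as

$$\sum_{k=1}^4\Bigl(m_k-\frac n2\Bigr)^2\le1 .\tag{10}$$

Hence, in a long irreducible round, each helper forwards almost exactly half of the dimensions. We show in Appendix A that such a round, with $n>6$, can be replaced by polygon rounds that use no more time or energy and deliver at least a fraction $1-6/n$ of its mutual information.

Let $\mathbf R\in\mathcal R$, and take frames of irreducible tight rounds that support vectors $\mathbf R^{(\nu)}\to\mathbf R$. A round enters (2) through a vector of $2N+1$ numbers. By Carathéodory's theorem for cones, we may therefore assume that each frame has at most $2N+1$ rounds. Pass to a subsequence along which the number of rounds is constant, and the length in each position of the list is either constant or tends to infinity.

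Let $L\ge2$ bound the constant lengths, and replace the remaining rounds by polygon rounds. This shows that $(1-\epsilon_\nu)\mathbf R^{(\nu)}\in\mathcal R_L$ with $\epsilon_\nu\to0$. Since $\mathcal R_L$ is closed, $\mathbf R\in\mathcal R_L$. ■

## IV. OPTIMAL POWER AND RESOURCE ALLOCATION WITH IDENTICAL HELPERS

### A. Reduction to a scalar problem

Let $\Sigma_K$ be the set of $\alpha$ for which $\alpha I_n$ is a sum of $K$ orthogonal projections for some finite $n\ge1$. This set is known [15]. We have $\Sigma_1=\{0,1\}$, $\Sigma_2=\{0,1,2\}$ and $\Sigma_3=\{0,1,\frac32,2,3\}$. For $K\ge4$, it consists of

- the numbers $0$ and $1$ and their iterates under $\alpha\mapsto1+1/(K-1-\alpha)$;
- the reflections $K-\alpha$ of those numbers;
- the rational $\alpha$ with $|2\alpha-K|\le\sqrt{K^2-4K}$.

*Proposition 3:* Suppose that user 1 has $K$ helpers, each with $a_{1k}=a$ and $E_k=E'$. The largest value of $R_1$ in $\mathcal R$ is the supremum of

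$$\sum_{j=1}^3r_j\log\bigl(1+q_j+a\alpha_jq_jb(g_j)\bigr)\tag{11a}$$

over $r_j,q_j,g_j\ge0$ and $\alpha_j\in\Sigma_K$, subject to

$$\sum_jr_j(1+\alpha_j)\le1,\quad\sum_jr_jq_j\le E_1,\quad\sum_jr_j\alpha_jg_j(1+aq_j)\le KE'.\tag{11b}$$

*Proof:* Rounds for the other users can be discarded. Cycling the roles of the helpers equalizes their energies, so only their total energy is constrained. We may thus repeat the proof of Proposition 1 with a single constraint on $\sum_k\operatorname{tr}G_k$. The derivative (6) then has the same value for all helpers, and so the active helpers share one gain $g$ on each eigenspace of $M$.

Condition (4) becomes $\sum_k\Pi_k=\alpha I$, so that $\alpha\in\Sigma_K$. Conversely, every $\alpha\in\Sigma_K$ yields such a round. Setting $r_j=f_jn_j$ gives (11) with finitely many terms. The problem is linear in the $r_j$ and has three constraints, so three terms suffice. ■

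The parameter $\alpha$ is the number of relayed symbols per source symbol. Symbol-by-symbol AF confines it to the integers.

### B. Networks that require long blocks

The presence of fractions in $\Sigma_K$ does not by itself show that they are needed. Time sharing among shorter rounds, with different powers or with precoding, might do equally well. The next result excludes that possibility.

*Proposition 4:* Let $a_{ik}=1$ for all $i\ne k$, let $E_1=E\in(0,\frac14]$, and let $E_2=\dots=E_N=E'$. If $E'$ exceeds a finite threshold that depends only on $E$, then the following statements hold.

(a) If $N\ge4$, some boundary point of $\mathcal R$ lies in $\mathcal R_2$ but not in $\mathcal R_1^+$.

(b) If $N\ge5$, then for every $n\ge2$ some boundary point of $\mathcal R$ lies in $\mathcal R_n$ but not in $\mathcal R_{n-1}^+$.

(c) If $N\ge6$, some boundary point of $\mathcal R$ lies in none of the regions $\mathcal R_L^+$.

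*Proof:* Let $K=N-1$. For each $\alpha\in[\frac32,\frac52]$, Appendix C constructs positive numbers $r,q^*,g^*,p$ such that $t=r(1+\alpha)<1$ and

$$rq^*=E,\qquad r\alpha g^*(1+q^*)+(1-t)p=KE'.\tag{12}$$

These numbers define a rate vector $\mathbf R^\alpha$ by

$$R_1^\alpha=r\log\bigl(1+q^*(1+\alpha b(g^*))\bigr),\qquad R_k^\alpha=\frac{1-t}K\log(1+p),\quad k\ge2.\tag{13}$$

In Appendix D we prove two facts about this vector. First, for certain positive weights, no point of any $\mathcal R_L^+$ has a larger weighted sum rate than $\mathbf R^\alpha$. Second,

$$\mathbf R^\alpha\in\mathcal R_L^+\ \Longrightarrow\ n\alpha\in\mathbb Z\ \text{ for some }1\le n\le L.\tag{14}$$

Suppose that $\alpha I_n$ is a sum of $K$ projections, some of which may be zero. Give user 1 a fraction $t$ of the time for tight rounds with these projections, power $q^*$ and gain $g^*$, and cycle the roles of the helpers. Divide the remaining time equally among the other users for direct transmission at power $p$. By (12) this frame is feasible, and hence $\mathbf R^\alpha\in\mathcal R_n$. By the first fact, $\mathbf R^\alpha$ is on the boundary of $\mathcal R$.

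Appendix B provides three projections for $\alpha=\frac32$ in dimension two, and four projections for $\alpha=2+\frac1n$ in dimension $n$. Together with (14), these give (a) and (b).

For (c), let $\alpha\in(2,\frac52)$ be irrational. By (14), $\mathbf R^\alpha$ is in no $\mathcal R_L^+$. Appendix B provides five projections for every rational $\alpha'\in(2,\alpha)$. Use them in the frame above, keeping $r$, $q^*$, $g^*$ and the direct transmissions unchanged. This takes less time and energy, and the rates tend to $\mathbf R^\alpha$ as $\alpha'\uparrow\alpha$. Hence $\mathbf R^\alpha\in\mathcal R$, and it is again a boundary point. ■

## V. THE LOSS OF SYMBOL-BY-SYMBOL FORWARDING

Although exact optimality can require arbitrarily long blocks, the loss incurred by avoiding them is bounded independently of the size of the network.

*Proposition 5:* For any number of users, any gains and any power constraints, $\frac9{10}\mathcal R\subseteq\mathcal R_1$.

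*Proof:* By Proposition 1 it suffices to replace a tight round with $c>0$ by rounds of length one. We select the helpers by systematic sampling [19]. Number the active helpers so that $\beta_1\ge\beta_2\ge\cdots$, and place half-open intervals of lengths $m_k/n\le1$ end to end, starting from zero. Let $\beta(x)$ equal $\beta_k$ on the $k$th interval and zero beyond the last one. For $U$ uniform on $[0,1)$, select the helpers whose intervals meet $U+\mathbb Z$, and let them forward one symbol with their gains $g_k$.

Helper $k$ is selected with probability $m_k/n$. Time sharing among the finitely many outcomes therefore reproduces the time and the energies per source symbol of the tight round. The mutual information per source symbol becomes

$$\log(1+q)+\mathbb E\log(1+\eta X),\qquad\eta=\frac{qc}{1+q},\qquad X=\frac1c\sum_{j\ge0}\beta(U+j),$$

whereas the tight round gives the same expression with $X$ replaced by $1$.

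By (5), $\mathbb EX=1$. Since $\beta(\cdot)$ is nonincreasing, any two values of $X$ differ by at most $\frac1c\sum_j(\beta(j)-\beta(j+1))=\beta_1/c\le1$. Thus $X\in[l,l+1]$, where $l=\min X\in[0,1]$. For $v>0$, the concave function $x/(1+vx)$ lies above its chord on this interval, and so

$$\mathbb E\frac X{1+vX}\ge\frac{l^2}{1+vl}+\frac{1-l^2}{1+v+vl}=\frac1{1+v}\left(1-\frac{vl(1-l)}{(1+vl)(1+v+vl)}\right).$$

The arithmetic–geometric mean inequality gives

$$(1+vl)(1+v+vl)\ge v\bigl(1+2l+2\sqrt{l(1+l)}\bigr)\ge v(1+4l)\ge10\,vl(1-l),$$

where the last step holds because $10l^2-6l+1>0$. Hence $\mathbb E\frac{X}{1+vX}\ge\frac9{10}\cdot\frac1{1+v}$. Integrating over $v\in(0,\eta)$ yields $\mathbb E\log(1+\eta X)\ge\frac9{10}\log(1+\eta)$. ■

To show that the gain can be appreciable, we use the water-filling identity

$$\max_{x\ge0}\{\log(1+hx)-\kappa x\}=\Phi(h/\kappa),\qquad h,\kappa>0,\tag{15}$$

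where $\Phi(u)=\log u-1+1/u$ for $u\ge1$ and $\Phi(u)=0$ otherwise. The unique maximizer is $x=\max\{1/\kappa-1/h,\,0\}$.

Let user 1 have three identical helpers and $E_1=3/a$. Let $E'\to\infty$ and then $a\to\infty$. Polygon rounds give a rate that tends to $\frac25\log12.25>1.0022$. On the other hand, by (15) a round of length one with $m$ active helpers has $C\le aq/u+\Phi(u(m+1/a))$ for every $u>0$. Taking $u=8.62$, the limiting value of $R_1$ in $\mathcal R_1$ is at most

$$\frac3u+\max_{m\in\{0,1,2,3\}}\frac{\Phi(um)}{1+m}<0.9832 .$$

The largest factor by which block processing can increase the rates in our model therefore lies between $1.019$ and $10/9$.

## VI. CONCLUSION

We have determined the block lengths that optimal linear relaying requires in two-hop orthogonal cooperation with white Gaussian source blocks. Tying the relay's block to the source's block costs nothing with up to three users, provided that time sharing with power control is allowed. Four users need blocks of at most two symbols. Five users need finite lengths that cannot be bounded, and for six or more users a boundary point may be reached only in the limit. In all cases symbol-by-symbol AF loses at most ten percent of the rates.

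Two questions remain open. One is the exact value of the largest gain. The other is whether the conclusions of Propositions 2, 3 and 5 extend to precoded sources, which we have treated only in Proposition 4.

## APPENDIX A
## SHORTENING A LONG ROUND WITH FOUR HELPERS

Consider an irreducible tight round with at most four helpers and $n>6$. By (10), all four helpers are active and $|m_k-n/2|\le1$. Let $S=\sum_k\beta_k$, and let $\beta_1$ be the largest weight. From (5) we have $c\le(\frac12+\frac1n)S$, and hence $S/2\ge(1-\frac2n)c$.

Reduce $g_1$, if necessary, so that the first weight becomes $\min\{\beta_1,S-\beta_1\}$. The new weights satisfy (9). Since $\beta_1\le c$, the resulting polygon round has the constant

$$c'=\min\{S/2,\;S-\beta_1\}\ge(1-\tfrac4n)c .$$

Replace each use of the original round by an average of $n/2-1$ uses of this polygon round, with the same $q$. The source then sends $n-2$ symbols, and helper $k$ sends $n/2-1\le m_k$ symbols with no larger gain. Thus neither the time nor any energy increases. By concavity of the logarithm, the mutual information is

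$$(n-2)\log\bigl(1+q(1+c')\bigr)\ge(n-2)(1-\tfrac4n)\log\bigl(1+q(1+c)\bigr)\ge(1-\tfrac6n)\,C .$$

## APPENDIX B
## SUMS OF THREE, FOUR AND FIVE PROJECTIONS

The facts needed here are special cases of [15], and the construction is of the type used there and in [20]. First, (8) gives $\Pi(0)+\Pi(\frac{2\pi}3)+\Pi(\frac{4\pi}3)=\frac32I_2$.

Now let $\alpha\in(2,3)$ with $n\alpha\in\mathbb Z$. Let $x_j$ be the fractional part of $j\alpha$, so that $x_0=x_n=0$. Let $U_j$ be the projection onto the $j$th coordinate of $\mathbb C^n$, with $U_0=0$, and define

$$\Delta_j=x_jU_j+(2-x_j)U_{j+1},\qquad0\le j\le n-1 .$$

Then

$$\alpha I=\sum_{j=0}^{n-1}\Delta_j+\sum_{j=1}^n\epsilon_jU_j,\qquad\epsilon_j=\alpha-2+x_{j-1}-x_j\in\{0,1\}.\tag{16}$$

Each $\Delta_j$ is a sum of two projections supported on its own coordinates. Indeed, $\Delta_0=U_1+U_1$, and $\operatorname{diag}(x,2-x)=\Pi(\phi)+\Pi(-\phi)$ when $\cos\phi=x-1$. The $\Delta_j$ with even $j$ have disjoint supports, so their sum is a sum of two projections. The same is true for odd $j$. The last sum in (16) is a fifth projection.

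If $\alpha=2+\frac1n$, the last sum is $U_n$. Its support is disjoint from that of the parity class not containing $\Delta_{n-1}$. It can therefore be added to one of the two projections of that class, and four projections suffice.

## APPENDIX C
## CONSTRUCTION OF THE OPERATING POINTS

We will choose a price $\tau$ for time, a price $\lambda$ for the energy of user 1, and a price $\mu=\theta^2$ for the energy of the other users. For $\tau>0$ and $\theta,q\ge0$, define

$$\kappa(q)=\bigl(\sqrt\tau+\theta\sqrt{1+q}\bigr)^2,\qquad F(q)=\max_{s\ge1}\bigl\{\log(1+qs)-\kappa(q)(s-1)\bigr\}-\tau .\tag{17}$$

For $u>1$, the derivative of $\Phi(u)/u$ is $(2-2/u-\log u)/u^2$. The numerator vanishes at $u=1$, increases on $(1,2)$, decreases to $-\infty$ thereafter, and is positive at $u=4.9$. Hence $\Phi(u)/u$ is unimodal, with a unique maximizer $u_0>4.9$ at which its second derivative is negative. Let $v_0=1-1/u_0$, and restrict $\tau$ to the compact interval $[v_0/4,v_0/2]$. The estimates below are uniform on this interval.

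*1) The source power.* Since $\kappa\ge\tau$, (15) gives $F(q)\le\Phi(q/\tau)$ for all $q>0$. Near $(q,\theta)=(\tau u_0,0)$, the unconstrained maximizer $s=1/\kappa-1/q$ is close to $v_0/\tau\ge2$. There $F=\Phi(q/\kappa)+\kappa-\tau$, which is smooth in $(q,\tau,\theta)$ and equals $\Phi(q/\tau)$ at $\theta=0$.

It follows that, for all small $\theta$, the function $F(q)/q$ has a negative second derivative on a fixed neighborhood of $\tau u_0$. Moreover, its value at $\tau u_0$ exceeds its supremum outside that neighborhood. It therefore has a unique maximizer $q^*$ on $q>0$, which is smooth in $(\tau,\theta)$ by the implicit function theorem. Set

$$\lambda=\frac{F(q^*)}{q^*}>0,\qquad s^*=\frac1{\kappa(q^*)}-\frac1{q^*},\qquad b^*=\sqrt{\frac\tau{\kappa(q^*)}} .$$

Since $F(0)=-\tau<0$, we obtain, for all $q\ge0$ and $s\ge1$,

$$\log(1+qs)\le\lambda q+\tau+\kappa(q)(s-1),\tag{18}$$

with equality if and only if $(q,s)=(q^*,s^*)$.

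*2) The price of time.* The ratio $(s^*-1)/b^*$ is smooth in $(\tau,\theta)$. At $\theta=0$ it equals $v_0/\tau-1$, which falls from $3$ to $1$ with a negative derivative. For a sufficiently small $\theta_0>0$, the equation

$$s^*=1+\alpha b^*\tag{19}$$

therefore determines $\tau$, and hence $q^*$, as a continuous function of $(\alpha,\theta)\in[\frac32,\frac52]\times[0,\theta_0]$.

At $\theta=0$ we have $q^*=(u_0-1)/(1+\alpha)$, so $(1+\alpha)/q^*\le12.25/3.9<4$. We decrease $\theta_0$ so that $(1+\alpha)/q^*<4$ and $\Phi(\tau/\theta^2)\ge1$ whenever $0<\theta\le\theta_0$.

*3) The remaining parameters.* For $0<\theta\le\theta_0$, define $w>\mu$ by $w\Phi(w/\mu)=\tau$. The left side is increasing in $w$, so our choice of $\theta_0$ gives $w\le\tau$. Set

$$g^*=\frac{\sqrt\tau}{\theta\sqrt{1+q^*}},\qquad p=\frac w\mu-1,\qquad r=\frac E{q^*}.$$

Then $b(g^*)=b^*$, and $t=r(1+\alpha)<1$ because $E\le\frac14$.

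Let $Y(\alpha,\theta)=r\alpha g^*(1+q^*)+(1-t)p$. This function is continuous for $\theta>0$, and it tends to infinity as $\theta\downarrow0$ because $g^*$ does. Suppose that $3E'\ge\max_\alpha Y(\alpha,\theta_0)$. Since $K\ge3$, for every $\alpha$ there is then a $\theta\in(0,\theta_0]$ with $Y(\alpha,\theta)=KE'$. This gives (12).

## APPENDIX D
## A CONVERSE FOR PRECODED ROUNDS

Fix $\alpha$ and the parameters from Appendix C. Give user 1 the weight $w_1=1$ and every other user the weight $w_i=w$. Define the surplus of a precoded round for user $i$ by

$$J=w_iC-\lambda e_1-\mu\sum_{k\ge2}e_k-\tau T .$$

*1) Rounds for users $i\ge2$.* Concavity of $\log\det$ and the inequality $Q(I+Q)^{-1}\preceq I$ give

$$C\le\log\det(I+Q)+\sum_k\operatorname{tr}b(G_k)\le\log\det(I+Q)+\sum_km_k .$$

By (15) and the definition of $w$, we have $w\log(1+x)\le\mu x+\tau$ for $x\ge0$, with equality at $x=p$. Applying this to the eigenvalues of $Q$, and using $w\le\tau$, shows that $J\le0$.

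*2) Rounds for user 1.* Let $\mathbf u_1,\dots,\mathbf u_n$ be an orthonormal eigenbasis of $Q$, with eigenvalues $q_j$. For each $G_k$ take an orthonormal eigenbasis of its range. List all these vectors as $\mathbf v_\ell$, with eigenvalues $g_\ell>0$. The list has $\sum_km_k$ entries. Put $\omega_{j\ell}=|\mathbf u_j^H\mathbf v_\ell|^2$, so that $\sum_j\omega_{j\ell}=1$ and

$$s_j:=\mathbf u_j^HM\mathbf u_j=1+\sum_\ell\omega_{j\ell}\,b(g_\ell).$$

Hadamard's inequality, applied to $I+Q^{1/2}MQ^{1/2}$, gives $C\le\sum_j\log(1+q_js_j)$. For $g>0$, the arithmetic–geometric mean inequality gives

$$\tau+\mu(1+q)g\ge\kappa(q)\,b(g),\tag{20}$$

with equality if and only if $g=\sqrt\tau/(\theta\sqrt{1+q})$. The cost of the helpers' time and energy is therefore

$$\sum_{j,\ell}\omega_{j\ell}\bigl(\tau+\mu(1+q_j)g_\ell\bigr)\ge\sum_j\kappa(q_j)(s_j-1).$$

Combining these bounds with (18), we find that

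$$J\le\sum_j\bigl[\log(1+q_js_j)-\lambda q_j-\tau-\kappa(q_j)(s_j-1)\bigr]\le0 .$$

If $J=0$, then equality in (18) gives $q_j=q^*$ and $s_j=s^*$ for all $j$. Equality in (20) then gives $g_\ell=g^*$ for all $\ell$. Summing $s_j-1$ over $j$ and using (19), we obtain

$$n\alpha=\sum_km_k\in\mathbb Z .\tag{21}$$

*3) Frames.* Let $V=\lambda E+\mu KE'+\tau$. By (2), every vector supported by a frame satisfies

$$\sum_iw_iR_i\le V+\sum_jf_jJ_j\le V .\tag{22}$$

The equality cases above give

$$\log(1+q^*s^*)=\lambda q^*+\tau(1+\alpha)+\mu\alpha g^*(1+q^*),\qquad w\log(1+p)=\mu p+\tau .$$

With (12) and (13), these show that $\sum_iw_iR_i^\alpha=V$. This is the first fact used in Proposition 4.

To prove (14), suppose that $n\alpha\notin\mathbb Z$ for all $1\le n\le L$. For a fixed $n$, the surplus of a round for user 1 is upper semicontinuous in $(Q,G_2,\dots,G_N)$, because rank is lower semicontinuous. It tends to $-\infty$ as these matrices grow, because $M\preceq NI$ and $\lambda,\mu>0$. It therefore attains its maximum, and by (21) that maximum is negative. Hence there is an $\epsilon>0$ such that $J\le-\epsilon n$ for all rounds for user 1 with $n\le L$.

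For a frame with lengths at most $L$, let $\rho=\sum f_jn_j$, where the sum is over the rounds for user 1. By (22), and by $M\preceq NI$ together with Jensen's inequality,

$$\sum_iw_iR_i\le V-\epsilon\rho,\qquad R_1\le\rho\log(1+NE/\rho),$$

where the last expression is zero when $\rho=0$. If a sequence of such rate vectors converged to $\mathbf R^\alpha$, the first inequality would force $\rho\to0$. The second would then force $R_1\to0$, which contradicts $R_1^\alpha>0$. Therefore $\mathbf R^\alpha\notin\mathcal R_L^+$.
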